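# Why Can Coupling Hide a Useful Feature? A Short Proof in Integers

Claude

*Autonomous unpublished manuscript*

## Abstract

Two quadratic graph classifiers can agree at every vertex although the feature that distinguishes them, fitted with its own coefficient, removes all their errors. How much calculation does this require? The masking theorem of Anonymous (2027) was proved with numerical enclosures of an irrational projection and a separate lemma on score ordering. This note proves the whole theorem, with the same constants, from the orthogonal splitting $(4,12)=(1,21)+(3,-9)$. The last vector has the signs of the labels. It is both the feature that repairs the errors and the certificate that no reweighting of the linear features can do so. The certificate also shows that this obstruction survives perturbation of the graph.

## 1 Introduction

Anonymous (2027), called *the source* below, compares three uses of products of spectral coordinates. Full keeps the products. Parallel projects them onto the affine span of the coordinates. Decoupled fits the projection and the remainder separately. The source's main result, its Theorem 1, gives graphs on which Full and Parallel make the same mistakes, Decoupled makes none, and every linear-feature reweighting fails on a fixed fraction of the vertices.

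The point of this note is that **one integer vector proves both the success of Decoupled and the failure of every linear reweighting**. I choose the orthogonal splitting first and build the graph afterwards. This removes two parts of the original proof.

- **Numerical enclosures.** The source encloses two algebraic numbers to five decimals and propagates the bounds through a projection and a quadratic expression, arriving at $-51013759/23611875<0$. Here the projection is exact, and the corresponding step is $105-108+\sqrt2<0$.
- **The contrast-orientation lemma.** The source tracks how an arbitrary positive semidefinite reweighting orders pairs of scores. Here a single inner product eliminates the reweighting.

## 2 Related work: masking, orthogonalization and separability

The closest work, and the only earlier proof I know, is Appendix A.3 of the source. I keep its layout of ordinary and exceptional vertices, its use of parity, and its rank-one perturbation of a complete graph. The two-label normal equations and the brief span, trace, continuity and sampling arguments also follow it. All are proved again below. The integer construction and the certificate argument are the new parts.

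Ruling out a sign pattern by an affine dependence is a classical idea, going back to Radon (1921) and familiar from the XOR obstruction for perceptrons (Minsky & Papert, 1969). Here the dependence must also have the correct sign against the graph correction. Lin & Shirazi (2024) study prescribed Fiedler vectors on trees and cycles; only the easy case of a complete graph is needed here. Martini et al. (2018) show that recoding interactions changes penalized predictions. The proof invokes none of these results.

## 3 The common classifier

Let $L$ be the Laplacian of a connected graph with $N$ vertices and weights $W$. Let $u$ be a unit eigenvector for its second smallest eigenvalue $\lambda_2$. At time $t\ge0$, the two normalized diffusion coordinates $\Phi=[c,p]$ are obtained by scaling each row of
$$[\mathbf 1/\sqrt N,\ e^{-t\lambda_2/2}u] \tag{1}$$
to unit length. With $\odot$ the entrywise product, the quadratic features are $\Psi=[c\odot c,\ \sqrt2\,c\odot p,\ p\odot p]$. Let $P$ be the orthogonal projector onto $\mathcal V=\operatorname{col}[\mathbf 1,\Phi]$, and put $Q=I-P$. The three dictionaries are
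$$Z_{\rm Full}=[\Phi,\Psi],\qquad Z_{\rm Parallel}=[\Phi,P\Psi],\qquad Z_{\rm Decoupled}=[\Phi,P\Psi,Q\Psi].$$
The diagonal matrix $A$ assigns penalty $\alpha_\ell>0$ to the columns of $\Phi$ and $\alpha_q>0$ to all others. The graph correction has penalty $H=\tau L+\sigma I\succ0$.

The labels are $y\in\{\pm1\}^N$. The support $S=\{s_+,s_-\}$ has $y_{s_\pm}=\pm1$, and $\operatorname{err}_T$ is the error fraction on $T=S^c$. The prediction is the sign of $f=Z\theta+v+b\mathbf 1$, where $(\theta,v,b)$ minimizes the strictly convex quadratic
$$\|f_S-y_S\|^2+\theta^\top A\theta+v^\top Hv. \tag{2}$$
By linearity in the targets, $f$ is the difference of the source's two class scores. The *feature covariance* is $F=ZA^{-1}Z^\top$ and the *kernel* is $K=H^{-1}+F$. The free-intercept estimator for an arbitrary $F\succeq0$ is the case $Z=F^{1/2}$, $A=I$.

## 4 What makes the masking occur?

**Theorem 1 (Masking; Anonymous, 2027).** *Let $r\ge1$ be an integer. There exist a connected positive-weight graph on $128r$ vertices, two classes of equal size, a support with one vertex per class, and common parameters $t,H,\alpha_\ell,\alpha_q$ such that:*

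1. *Full and Parallel predict the same class at every vertex, and*
$$\operatorname{err}_T(\mathrm{Full})=\operatorname{err}_T(\mathrm{Parallel})=\frac{2r}{128r-2},\qquad \operatorname{err}_T(\mathrm{Decoupled})=0.$$
2. *Whenever $F\succeq0$ and $\operatorname{col}F\subseteq\mathcal V$, the kernel $H^{-1}+F$ gives $\operatorname{err}_T\ge r/(128r-2)$.*
3. *Full and Decoupled have equal feature spans and equal values of $\operatorname{tr}F$.*
4. *Sufficiently small changes of the graph and parameters leave the three classifications in part 1 unchanged.*
5. *If one vertex is drawn uniformly and independently from each class, these conclusions hold for the resulting support with probability at least $(63/64)^2$.*

**Why it happens.** With two labels, a feature contributes to the score in proportion to its difference across the support. In the construction, only one product has a nonzero difference. Up to scale, its values on an ordinary and an exceptional vertex split as
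$$\underbrace{(4,12)}_{\text{product}}=\underbrace{(1,21)}_{\text{projection}}+\underbrace{(3,-9)}_{\text{remainder}}.$$
Ordinary vertices are 63 times as numerous, so the summands are orthogonal: $63\cdot1\cdot3=21\cdot9$. An ordinary label therefore reaches an exceptional vertex with weight $4\cdot12$ under Full, $1\cdot21$ under Parallel, and $1\cdot21-3\cdot9$ under Decoupled. Only the last is negative.

The classes are defined by the sign of the remainder. A score that is correct everywhere must then correlate positively with the remainder. Linear features have zero correlation with it, and the graph correction pulls in the wrong direction. Appendix A.1 gives the complete proof.

## 5 Discussion and conclusion

The theorem asserts existence, and the simplification comes from choosing a different example. Quantities specific to the source's example, such as its numerical coupling threshold, are not reproduced. As in the source, the graph is complete and the penalties are unequal and independent of $r$.

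The certificate also yields a stronger conclusion. The source establishes part 2 only at its exact construction, because its argument needs two feature contrasts to be exactly proportional. Corollary 1 in Appendix A.2 extends part 2 to a neighborhood, uniformly in $F$.

## A Proofs

### A.1 Proof of the masking theorem

Let $\delta=e_{s_+}-e_{s_-}$ be the difference of the coordinate vectors of the support.

**Lemma 1 (Two labels).** *The fit is $f=\rho K\delta+b\mathbf 1$ with $\rho>0$. If $K\delta$ has opposite values at $s_+$ and $s_-$, then $b=0$.*

*Proof.* Let $\xi$ equal $y-f$ on $S$ and zero elsewhere. Stationarity in (2) reads $A\theta=Z^\top\xi$, $Hv=\xi$ and $\mathbf 1^\top\xi=0$. The third equation gives $\xi=\rho\delta$ for some $\rho$, and the first two then give $f=\rho K\delta+b\mathbf 1$. Since $2\rho=\delta^\top\xi=2-\rho\,\delta^\top K\delta$ and $K\succ0$, we have $\rho>0$. The third equation also says $f_{s_+}+f_{s_-}=0$, which proves the last claim. □

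**Four cells.** Divide $N=128r$ vertices into four cells and define vectors $a,x,w$ and labels $y=\operatorname{sign}w$:

| Cell | Size | $a$ | $x$ | $w$ | $y$ |
|---|---:|---:|---:|---:|---:|
| ordinary $O_+$ | $63r$ | $7$ | $1$ | $3$ | $+1$ |
| ordinary $O_-$ | $63r$ | $7$ | $-1$ | $-3$ | $-1$ |
| exceptional $E_+$ | $r$ | $1$ | $21$ | $-9$ | $-1$ |
| exceptional $E_-$ | $r$ | $1$ | $-21$ | $9$ | $+1$ |

Each class has $64r$ vertices. Take any $s_+\in O_+$ and $s_-\in O_-$. Call a vector that is constant on cells *even* if exchanging the subscripts $\pm$ preserves it, and *odd* if the exchange negates it. The even vectors form $\operatorname{span}(\mathbf 1,a)$. They are orthogonal to $\delta$ and to every odd vector. The table gives
$$55a_i^2+6x_i^2=2701,\qquad a\odot x=\tfrac74(x+w),\qquad w^\top x=0. \tag{3}$$
Put $c=\beta a$ and $p=\eta x$, where $\beta=\sqrt{55/2701}$ and $\eta=\sqrt{6/2701}$. Then $\Phi=[c,p]$ has unit rows, $\mathcal V=\operatorname{span}(\mathbf 1,a,x)$, and $w\perp\mathcal V$.

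**A graph with these coordinates.** Define odd vectors $h$ and $u$ by $h_i=p_i/c_i=\sqrt{6/55}\,x_i/a_i$ and $u=h/\|h\|$. For $i\ne j$ set $W_{ij}=1+u_iu_j$, which is at least $1/2$ because $u_i^2+u_j^2\le1$. Since $u\perp\mathbf 1$, the Laplacian is
$$L=NI-\mathbf 1\mathbf 1^\top-uu^\top.$$
It has eigenvalue $0$ on $\mathbf 1$, eigenvalue $N-1$ on $u$, and eigenvalue $N$ otherwise. From $6/55<1/9$ we get $\|h\|^2<2r(63/21^2+7^2)<N$. Hence some $t>0$ satisfies $e^{-t\lambda_2/2}=\|h\|/\sqrt N$. At this time, row $i$ of (1) is $(1,h_i)/\sqrt N$, which normalizes to $(c_i,p_i)$.

Take $H=I+L$. From $H\delta=(N+1)\delta-(u^\top\delta)u$ and $Hu=Nu$ we obtain
$$H^{-1}\delta=\frac{\delta}{N+1}+\kappa u,\qquad \kappa=\frac{u^\top\delta}{N(N+1)}>0. \tag{4}$$

**The three classifications (part 1).** A column $z$ with penalty $\alpha$ adds $z(z^\top\delta)/\alpha$ to $F\delta$. The even columns $c$, $c\odot c$ and $p\odot p$ are fixed by $P$, annihilated by $Q$ and orthogonal to $\delta$, so they contribute nothing in any model. By (3), the remaining product is $\sqrt2\,c\odot p=\mu(x+w)$ with $\mu=7\sqrt2\beta\eta/4$. Its images under $P$ and $Q$ are $\mu x$ and $\mu w$.

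Choose $\alpha_\ell=2\eta^2$ and $\alpha_q=\mu^2/2$, so that the scale factors cancel. As $x^\top\delta=2$ and $w^\top\delta=6$, we find:

| Model | $F\delta$ | on $O_\pm$ | on $E_\pm$ |
|---|---|---:|---:|
| Full | $x+16(x+w)$ | $\pm65$ | $\pm213$ |
| Parallel | $x+4x$ | $\pm5$ | $\pm105$ |
| Decoupled | $x+4x+12w$ | $\pm41$ | $\mp3$ |

Both $F\delta$ and $H^{-1}\delta$ have opposite values at $s_\pm$, so Lemma 1 gives $f=\rho(F\delta+H^{-1}\delta)$. Because $H\succeq I$, we have $\|H^{-1}\delta\|\le\sqrt2<3$. Every score is therefore nonzero and has the sign shown in the table. Decoupled predicts $y$. Full and Parallel both predict $\operatorname{sign}x$, which is wrong exactly on the $2r$ exceptional vertices.

**Every linear reweighting fails (part 2).** Suppose $F\succeq0$ and $\operatorname{col}F\subseteq\mathcal V$. By Lemma 1 and (4), $f$ agrees on $T$ with a vector $g\in\rho\kappa u+\mathcal V$, which is constant on cells. Since $w\perp\mathcal V$, we have $w^\top g=\rho\kappa\,w^\top u$. This is a positive multiple of
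$$\sum_i w_ix_i/a_i=2r(27-189)<0.$$
Thus on some cell $g$ has the strictly opposite sign to $w$, and hence to $y$. Every unlabeled vertex of that cell is misclassified, and each cell has at least $r$ unlabeled vertices.

**Span and trace (part 3).** Since $\mathbf 1=c\odot c+p\odot p$, the span of $[\Phi,\Psi]$ contains $\mathcal V$. It therefore contains the columns of $P\Psi$ and of $Q\Psi=\Psi-P\Psi$. The identity $\Psi=P\Psi+Q\Psi$ gives the reverse inclusion. The traces agree because $\|\Psi\|_F^2=\|P\Psi\|_F^2+\|Q\Psi\|_F^2$.

**Perturbations (part 4).** All weights are positive and $\lambda_2$ is simple, so $u$ can be chosen continuously near $W$. Its sign does not affect the kernels. The matrix $[\mathbf 1,\Phi]$ has full column rank, so $P$ is also continuous. The scores thus depend continuously on $(W,t,\tau,\sigma,\alpha_\ell,\alpha_q)$. None vanishes at the construction, so their signs are locally constant.

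**Sampling (part 5).** The graph and parameters do not depend on $S$, and the proof used only that $s_\pm\in O_\pm$. This event has probability $(63/64)^2$. □

### A.2 The obstruction survives perturbation

**Corollary 1 (Robust obstruction).** *For each $r$, part 2 holds throughout a neighborhood of the constructed $(W,t,\tau,\sigma)$, for every support with $s_\pm\in O_\pm$. Here $H$ and $\mathcal V$ are those of the perturbed problem, and the neighborhood does not depend on $F$.*

*Proof.* Fix such a support and $r$ disjoint quadruples in $T$, each with one vertex from every cell. On a quadruple $R$, ordered as $O_+,O_-,E_+,E_-$, put $\nu=(21,-21,-1,1)^\top$. At the construction,
$$\operatorname{sign}\nu=y_R,\qquad \nu^\top[\mathbf 1,\Phi]_R=0,\qquad \nu^\top(H^{-1}\delta)_R<0. \tag{5}$$
The first two relations come from the table of cells. The third follows from (4) and $\sum_{i\in R}\nu_ix_i/a_i=2(3-21)<0$.

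After a perturbation, replace $\nu$ by its projection onto the orthogonal complement of the columns of the new $[\mathbf 1,\Phi]_R$. This $4\times3$ matrix has rank three near the construction, so the projection varies continuously and (5) persists. There are finitely many supports and quadruples, so one neighborhood serves them all.

For any admissible $F$, Lemma 1 and (5) give $\nu^\top f_R=\rho\,\nu^\top(H^{-1}\delta)_R<0$. Each of the $r$ quadruples therefore contains a misclassified vertex. □
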